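# A short proof of the stable solution of Gaussian RBM learning on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted Boltzmann machine (RBM) with Gaussian visible and hidden units can be trained by maximum likelihood (ML) while the rows of its weight matrix are kept orthogonal. Karakida, Okada and Amari identified the stable solution of this learning rule through a second-order perturbation analysis. In this note, we obtain their result from one scalar derivative and one plane rotation. The proof needs no Hessian, and it covers weight matrices with rows of equal length, which the original argument leaves out.

## 1 Introduction

The Gaussian-Gaussian RBM is one of the few RBMs whose ML solutions are known in closed form. Karakida, Okada and Amari [1] trained it with weights $W=DA$, where $D$ is diagonal and $A$ is orthogonal, and found that the stable solution consists of scaled principal components of the data. Their proof, the only one we know of, solves for the fixed points, expands the update under a general perturbation of $(D,A)$, and examines the sign of the resulting quadratic form at each candidate. However, its first step deduces that $A$ diagonalizes the data covariance, and this can fail when $D^2$ has repeated entries.

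In this note, we give a simpler proof that has no such exception. At a local minimum of the cost, the length of a nonzero row determines the data variance along it. If the row were not an eigenvector, a small plane rotation would change that variance without changing the length or raising the cost, which is impossible. This identifies all local minima at once. The passage between minima and stability, implicit in [1], is a standard Lyapunov argument, which we write out for the discrete rule.

Combining plane rotations with compactness is the idea of Wilf's proof of the spectral theorem [2], which follows Jacobi's method. For fixed $D$, the learning rule discretizes Brockett's gradient flow [3], and Wang et al. [4] analyze the corresponding fixed-weight cost by explicit rotations. The shortcut here comes from letting $D$ vary. Absil and Kurdyka [5] proved that stability and local minimality are equivalent for analytic gradient flows. None of these results is assumed below.

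## 2 Geodesic ML learning as gradient descent

### 2.1 Gaussian-Gaussian RBM

As in the Proposition of [1], the model has $N$ visible units, $M=N$ hidden units and zero biases:

$$p(\mathbf h,\mathbf v)=\exp\left(-\frac{|\mathbf h|^2}{2s^2}-\frac{|\mathbf v|^2}{2\sigma^2}+\frac{\mathbf h^TW\mathbf v}{s\sigma}\right)/Z .$$

The data have mean zero and covariance $C=V^T\mathrm{diag}(\lambda_1,\dots,\lambda_N)V$, where $V$ is orthogonal and

$$\lambda_1>\dots>\lambda_k>\sigma^2>\lambda_{k+1}>\dots>\lambda_N .$$

The weights are $W=DA$, where $D=\mathrm{diag}(d_1,\dots,d_N)$ and $A$ has orthonormal rows $\mathbf a_i$. The model is normalizable exactly when all $|d_i|<1$. We denote the set of these weight matrices by $\mathcal W$. Put $P=W^TW=A^TD^2A$, and let $r_i=\mathbf a_iC\mathbf a_i^T$ be the data variance along $\mathbf a_i$. The learning rule, numbered (12, 13) in [1], is

$$A\leftarrow A\exp(\epsilon\Omega),\qquad \Omega=(PC-CP)/2, \tag{1}$$

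$$d_i\leftarrow d_i+\epsilon g_i,\qquad g_i=d_i\left[r_i-\sigma^2/(1-d_i^2)\right]. \tag{2}$$

Integrating out $\mathbf h$ gives $p(\mathbf v)=\mathcal N(\mathbf v;\mathbf 0,\sigma^2(I-P)^{-1})$. Up to an additive constant, $\sigma^2$ times the negative log-likelihood is therefore

$$E(W)=-\tfrac12\left[\mathrm{Tr}(CP)+\sigma^2\ln\det(I-P)\right]=\sum_i f(d_i,r_i), \tag{3}$$

where $f(d,r)=-\frac12\left[rd^2+\sigma^2\ln(1-d^2)\right]$. Since $E\to\infty$ as any $|d_i|\to1$, the sublevel sets of $E$ are compact, both in $(D,A)$ and in $W$.

### 2.2 Stable solutions and minima

A *run* is a sequence $W_t=D_tA_t$ generated by (1, 2) from any factorization of $W_0$. We call $W^*\in\mathcal W$ *stable* if, for each sufficiently small $\epsilon>0$, every neighborhood of $W^*$ in $\mathcal W$ contains all runs that start close enough to $W^*$. Section 4 compares this definition with the perturbation test of [1].

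**Lemma.** *Every stable $W^*$ is a local minimum of $E$ on $\mathcal W$. If $E$ has finitely many global minima, then each of them is stable and attracts all nearby runs.*

*Proof.* We have $\partial E/\partial d_i=-g_i$. For skew-symmetric $X$, the derivative of $E$ along $A\exp(uX)$ at $u=0$ is $-\frac12\mathrm{Tr}(C(PX-XP))=-\mathrm{Tr}(\Omega^TX)$. Thus (1, 2) is gradient descent, with squared gradient norm $\gamma^2=\sum_i g_i^2+\mathrm{Tr}(\Omega^T\Omega)$. On the compact set $\{E\le E(W^*)+1\}$, Taylor's theorem gives, for all small $\epsilon$,

$$E(W_{t+1})\le E(W_t)-\epsilon\gamma_t^2/2. \tag{4}$$

Hence $\gamma_t\to0$, and $E(W_t)$ decreases to a critical value, that is, a value taken where $\gamma=0$.

There are finitely many critical values. Indeed, if $\gamma=0$, then $P$ commutes with $C$, so each eigenspace of $P$ is spanned by rows of $V$. If its eigenvalue $x$ is nonzero, then $r_i=\sigma^2/(1-x)$ for every $\mathbf a_i$ in it. Taking the trace of $C$ over this space shows that $\sigma^2/(1-x)$ is the mean of some of the $\lambda_j$. This leaves finitely many choices for $P$.

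Consequently, a run that stays close enough to $W^*$ has $E(W_t)\downarrow E(W^*)$. If $W^*$ is stable, this gives $E(W_0)\ge E(W^*)$ for all nearby $W_0$.

Conversely, let $W^*$ be one of finitely many global minima. As $\eta\downarrow0$, the invariant set $\{E\le E(W^*)+\eta\}$ shrinks to these minima, and by (4) the steps taken inside it become uniformly small. A run starting near $W^*$ therefore cannot cross to another minimum, and stays near $W^*$. Then $E(W_t)\downarrow E(W^*)$, which forces $W_t\to W^*$. □

## 3 Analysis of stable solutions

Put $\bar d_i=\sqrt{1-\sigma^2/\lambda_i}$ for $i\le k$ and $\bar d_i=0$ for $i>k$, and define

$$\bar W=\bar DV=\mathrm{diag}\left(\sqrt{1-\sigma^2/\lambda_1},\dots,\sqrt{1-\sigma^2/\lambda_k},0,\dots,0\right)V .$$

Without the constraint, the stable ML solutions are $U\bar W$ with $U$ any orthogonal matrix [6]. The result of [1] is that the constraint removes this freedom. What necessarily remains, although [1] does not mention it, is the order and the signs of the hidden units, since these are symmetries of (1, 2).

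**Proposition.** *Up to the order and signs of its rows, $\bar W$ is the unique stable solution of (1, 2), and the unique local minimum of $E$ on $\mathcal W$. It is a global minimum, and for small $\epsilon$ it attracts all nearby runs.*

*Proof.* Let $W=DA$ be a local minimum. As a function of $d_i^2\in[0,1)$, the $i$-th term of (3) is strictly convex, with derivative $\frac12[\sigma^2/(1-d_i^2)-r_i]$. Hence every factorization of every local minimum satisfies

$$\sigma^2/(1-d_i^2)=\max(r_i,\sigma^2). \tag{5}$$

In particular, a nonzero $d_i$ determines $r_i$.

Next, suppose that $d_i\ne0$ and $\mathbf a_iC\mathbf a_j^T\neq0$ for some $j\ne i$. Keep $D$ fixed and rotate these two rows:

$$\mathbf a_i\to\mathbf a_i\cos\theta+\mathbf a_j\sin\theta,\qquad \mathbf a_j\to\mathbf a_j\cos\theta-\mathbf a_i\sin\theta .$$

The pair $(r_i,r_j)$ becomes $(r_i+\tau,r_j-\tau)$, where $\tau=2\theta\,\mathbf a_iC\mathbf a_j^T+O(\theta^2)$. By (3), $E$ changes by exactly $\tau(d_j^2-d_i^2)/2$. For small $\theta$ of a suitable sign, we thus have $\tau\ne0$ while $E$ does not increase. A point close enough to a local minimum, and with no larger value, is itself a local minimum. So (5) still holds, with the same $d_i\neq0$ and a different $r_i$, which is a contradiction.

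Therefore every $\mathbf a_i$ with $d_i\ne0$ is an eigenvector of $C$, that is, a row of $V$ up to sign. The rows with $d_i=0$ can be replaced by the unused rows of $V$ without changing $W$. The $r_i$ are now the eigenvalues of $C$ in some order, and (5) says that $W=\Pi\bar W$ for a signed permutation matrix $\Pi$.

Finally, $E$ attains its minimum by compactness, and it takes the same value at all the matrices $\Pi\bar W$. These finitely many matrices are thus exactly the global minima and exactly the local minima. The Lemma completes the proof. □

At these solutions, $p(\mathbf v)$ has covariance $V^T\mathrm{diag}(\lambda_1,\dots,\lambda_k,\sigma^2,\dots,\sigma^2)V$, as it does in unconstrained learning.

The same argument gives the global minima for $M<N$, which [1] describes without proof. Complete $A$ to a square orthogonal matrix and hold $d_j=0$ for $j>M$. Equation (5) and the rotation still apply to each $i\le M$, so a minimum consists of $M$ distinct rows of $\bar W$, up to sign. Row $j$ contributes $\min_d f(d,\lambda_j)$, which is negative and strictly increasing in $j$ for $j\le k$, and zero for $j>k$. The first $M$ rows are therefore optimal. They are also optimal without the constraint, because any weight matrix has a singular value decomposition $UDA$, and $U$ does not affect $P$.

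## 4 Comparison with stability of the factors

The Proposition concerns the weight matrix. In this section, which the proof does not use, we check that it loses nothing against the test of [1], and we show why stability has to be measured in $W$.

That test asks for a negative inner product, to second order, between a perturbation of $(D,A)$ and the resulting update. Since the update is minus the gradient, it asks that the Hessian of $E$ in $(D,A)$ be positive definite. A fixed point that passes has at most one zero $d_i$, because rotating two rows with $d_i=d_j=0$ leaves $E$ unchanged. All factorizations of its $W$ then differ only by signs, so all are local minima. By compactness, $W$ is a local minimum on $\mathcal W$, and the Proposition gives $W=\Pi\bar W$.

For the converse, put $Q=AV^T$ and $\phi_j(d)=f(d,\lambda_j)-f(\bar d_j,\lambda_j)$. The function $\phi_j$ is positive except for double zeros at $\pm\bar d_j$. We have $r_i=\sum_jQ_{ij}^2\lambda_j$, and, as in the Hoffman-Wielandt argument [7], the rows and columns of $(Q_{ij}^2)$ sum to one. Hence

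$$E(W)-E(\bar W)=\sum_{i,j}Q_{ij}^2\,\phi_j(d_i). \tag{6}$$

For $Q=\exp X$ with $X$ skew-symmetric and $d_i=\bar d_i+\delta_i$, the quadratic part of (6) is

$$\tfrac12\sum_i\phi_i''(\bar d_i)\,\delta_i^2+\sum_{i\ne j}\phi_j(\bar d_i)\,X_{ij}^2 .$$

Every coefficient is positive except those of $X_{ij}^2$ with $i,j>k$, which vanish. Thus $(\bar D,V)$ passes the test in all directions except the rotations among its zero rows, and these do not move $W$. When $N-k\ge2$, such rotations must be disregarded, since otherwise no fixed point would pass.

Asking instead for Lyapunov stability of the pair $(D,A)$ would make the uniqueness claim false. Take $N=2$, $\sigma^2=1$ and $C=\mathrm{diag}(3/2,1/4)$, and let $A^*$ be the rotation by $\pi/4$, so that $r_1=r_2=7/8$. As long as $r_i\le15/16$ and $|d_i|\le1/2$, a step with $\epsilon\le1/2$ multiplies each $d_i$ by a number in $[0,1-\epsilon/16]$ and moves $A$ by $O(\epsilon\|D\|^2)$. Summing a geometric series bounds the total movement of $A$ by $O(\|D_0\|^2)$. All iterations started near $(0,A^*)$ therefore stay near it and have $W_t\to0$, although $\bar W=\mathrm{diag}(1/\sqrt3,0)$. Levin, Kileel and Boumal [8, Proposition 2.10] describe the analogous creation of local minima by the singular value parametrization.

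## 5 Conclusion and Future work

We proved the Proposition of [1] from the scalar condition (5) and a single plane rotation. The argument treats distinct, equal and zero row lengths together, and it yields global optimality and local convergence of the discrete rule.

The example in Section 4 shows that a hidden unit can decay to zero before it turns toward a direction of large variance. A natural next question is which initializations of $(D,A)$ avoid this.
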